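\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$}

\title{\Large\bf Ergodic and Strictly Safe Extremum Seeking\\
in Unknown Smooth Bounded Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper constructs a deterministic extremum seeking controller that explores
the whole of an unknown safe set and never leaves it. The controller measures
only the current values of the cost and the constraint. Its only state besides
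the optimized parameter is the phase of a periodic dither, whose rate is set by
a cost with a Logarithmic Barrier Function (LBF). We consider exactly measured
static maps in dimension at least two, with any Lipschitz cost and any bounded
connected safe set defined by a $\mathcal{C}^2$ constraint whose gradient does
not vanish on the boundary. For all positive design parameters, every trajectory
that starts in the safe set stays in it, and almost every such trajectory
equidistributes with respect to an explicit Gibbs-type measure. The long-run
average cost is therefore within $\cO(\mu\log(1/\mu))$ of the global constrained
minimum, where $\mu$ is the barrier weight. Given any target cost above that
minimum, a variant converges from almost every initial condition to a safe point
that meets the target. No convexity is assumed. The feedback is explicit and
H\"older continuous, with unique solutions. A locally Lipschitz version attains
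the same statistics approximately. No convergence rate is claimed.
\end{abstract}

\section{Introduction}
Many systems must be optimized while they operate, with no model to guide the
search. Extremum Seeking Control (ESC) meets this need by perturbing a parameter
$\theta\in\R^n$ with a periodic dither and feeding back the measured cost
$J(\theta)$ \cite{krstic}. Much of its appeal lies in its economy: the basic
loop is deterministic, builds no map, and stores no past measurements.

When some parameter values are dangerous, the search must also respect a
measured constraint $h(\theta)>0$. Existing designs use safety filters
\cite{williams} or add a barrier term to the cost \cite{guay,labar}. Wang,
McNamee, and Nili Ahmadabadi \cite{wang} recently proved that a Logarithmic
Barrier Function (LBF) makes a suitably tuned ESC safe even when $h$ is not
concave, so that the safe set may have obstacles. Their convergence theorem,
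however, is local and concerns an interior minimizer. The restriction to local
convergence is real. Section~\ref{sec:examples} shows that a single elliptical
obstacle can create a spurious stable equilibrium for every barrier weight. This
raises the question of whether an equally economical loop can safely find the
\emph{global} constrained minimum of a nonconvex problem.

The available global methods use more information or more resources. Global ESC
relies on a large dither and conditions on the averaged cost \cite{tan}, or on
stored samples from a known search region \cite{khong}. Navigation feedbacks
need conditions on the obstacle shapes or prior descriptions of them, together
with a convex cost or a known goal \cite{paternain,vasilopoulos,zheng}. Ergodic
control \cite{mathew}, reviewed in \cite{sun}, matches the time statistics of a
trajectory to a target density, typically by accumulating those statistics
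online. Optimotaxis \cite{mesquita} is closest to the present work in purpose.
It realizes a prescribed density from point measurements, but it is randomized.
In ergodic theory, ergodic volume-preserving maps are known to exist on very
general spaces \cite{oxtoby,katok}, but they are constructed with the space in
hand. Deterministic rules meant to serve every potential, such as the
Nos\'e--Hoover thermostat, can fail to be ergodic \cite{legoll}. In this paper,
we give one explicit model-free rule that is strictly safe and exactly ergodic
in every smooth bounded connected safe set of dimension $n\ge2$. It uses no
randomness, no stored measurements, no annealing schedule, and no tuning. We are
not aware of an earlier controller with these properties.

The analysis does not pass through an averaged gradient flow. It uses an exact
invariant measure and shows that the fine structure of the dither amplitude acts
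like a small noise at infinitely many scales. Several ingredients are borrowed.
Shaping a density by modulating speed appears in derivative-free optimization
\cite{engquist}. Alternating sawtooth shears are known mixers on the torus
\cite{elgindi}. Lemma~\ref{lem:compare} uses the method of standard pairs
\cite{dolgopyat}, and Lemma~\ref{lem:variance} is a variance bound of
Kipnis--Varadhan type \cite{kipnis}. The main difficulty here is that a single
waveform must work for every unknown $h$, even though safety forces the mixing
to degenerate at the boundary.

\section{Problem Statement}
\label{sec:problem}
Consider a static map with parameter $\theta\in\R^n$, $n\ge2$, and exactly
measured outputs $J(\theta)$ and $h(\theta)$. The safe set $\cS$ is the
connected component of $\{h>0\}$ in which the parameter starts. We seek the
global constrained minimum $J^*=\min_{\overline{\cS}}J$, which may be attained
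on $\partial\cS$. As in \cite{wang}, the modified cost is
\begin{equation}
    \hat J(\theta)=J(\theta)-\mu\log h(\theta),\qquad \mu>0 .
\end{equation}

Let $p(\tau)=6\tau(1-\tau)$ on $[0,1]$ and $p=0$ elsewhere, so that $\int p=1$.
The dither signals are $2n$-periodic, with
\begin{equation}
    s_i(\tau)=p(\tau-i+1)-p(\tau-n-i+1)
\end{equation}
for $0\le\tau\le2n$ and $i=1,\dots,n$. Thus the coordinates receive a positive
pulse in turn and then a negative pulse in turn. The relative amplitude of each
channel is a fixed function of the preceding coordinate. With the triangular
wave $\Lambda(x)=2\operatorname{dist}(x,2\mathbb{Z})-1$, this function is
\begin{equation}
\label{eq:w}
\begin{gathered}
    w(x)=\sum_{k\ge1}\eps_k\,\Lambda(x/\eps_k^{8}),\\
    \eps_1=\tfrac12,\qquad \eps_{k+1}=\exp(-\eps_k^{-3}).
\end{gathered}
\end{equation}
Coordinate indices are taken modulo $n$. The controller is
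\begin{equation}
\label{eq:esc}
    \dot\theta_i=a\,\Omega\,h(\theta)\,w(\theta_{i-1})\,s_i(\tau),
    \qquad \dot\tau=\Omega,
\end{equation}
with $\tau(0)=0$ and the dither rate
\begin{equation}
\label{eq:rate}
    \Omega=\omega\exp\Big(\frac{\hat J(\theta)}{8\mu}\Big)
          =\omega\,e^{J(\theta)/(8\mu)}\,h(\theta)^{-1/8},
\end{equation}
where $a,\omega>0$. The phase $\tau$ matters only modulo $2n$. Near the
boundary, the oscillation becomes smaller and faster. The unknown maps are
subject to the following assumptions.

\begin{asmp}[Cost Function]
\label{asmp:cost}
$J$ is Lipschitz on $\overline{\cS}$.
\end{asmp}

\begin{asmp}[Constraint and Safe Set]
\label{asmp:set}
$h\in\mathcal{C}^2(\R^n)$, the component $\cS$ is bounded, and $\nabla h\neq0$
on $\partial\cS$.
\end{asmp}

The controller knows none of the associated constants. An unbounded safe set
with compact boundary, as in \cite{wang}, can be truncated by multiplying $h$ by
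$R^2-\Vert\theta\Vert^2$ for a large $R$.

\begin{thm}[Strict Safety]
\label{thm:safety}
Let Assumptions~\ref{asmp:cost} and~\ref{asmp:set} hold. For all
$a,\omega,\mu>0$ there is a $C>0$ such that, for every $\theta(0)\in\cS$,
system \eqref{eq:esc}--\eqref{eq:rate} has a unique solution on $[0,\infty)$,
and
\begin{equation}
    h(\theta(t))\ge C^{-1}e^{-Ct}\,h(\theta(0)),\qquad\forall t\ge0 .
\end{equation}
\end{thm}

This bound concerns the applied parameter, dither included. It is proved in
Section~\ref{sec:safety}. Performance is expressed through time averages, for a
reason explained in Section~\ref{sec:limits}. Throughout, ``almost every''
refers to Lebesgue measure.

\begin{defn}
A trajectory \emph{equidistributes} with respect to a probability measure $\nu$
if, for every $\phi\in\mathcal{C}(\overline{\cS})$,
\begin{equation}
\label{eq:average}
    \bar\phi:=\lim_{t\to\infty}\frac1t\int_0^t\phi(\theta(t'))\,dt'
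\end{equation}
exists and equals $\int\phi\,d\nu$.
\end{defn}

\begin{thm}[Ergodicity]
\label{thm:ergodic}
Let Assumptions~\ref{asmp:cost} and~\ref{asmp:set} hold, and let
$a,\omega,\mu>0$ be arbitrary. For almost every $\theta(0)\in\cS$, the
trajectory of \eqref{eq:esc}--\eqref{eq:rate} is dense in $\cS$ and
equidistributes with respect to
\begin{equation}
\label{eq:nu}
    d\nu_\mu\propto\frac{e^{-\hat J/(8\mu)}}{h}\,d\theta
    =e^{-J/(8\mu)}\,h^{-7/8}\,d\theta .
\end{equation}
More generally, replace \eqref{eq:rate} by any continuous
$\Omega:\cS\to(0,\infty)$ with $\int_{\cS}(h\Omega)^{-1}d\theta<\infty$. Then
almost every solution exists in $\cS$ for all $t\ge0$ and equidistributes with
density proportional to $(h\Omega)^{-1}$.
\end{thm}

The LBF is what makes \eqref{eq:nu} normalizable, since $1/h$ is not integrable
near the boundary. As $\mu$ decreases, $\nu_\mu$ concentrates on the global
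minimizers.

\begin{cor}[Global Optimization]
\label{cor:global}
Let Assumptions~\ref{asmp:cost} and~\ref{asmp:set} hold, and let $a,\omega>0$.
\begin{enumerate}
\item There is a $C$, depending only on $J$, $h$, and $\cS$, such that for each
$\mu\in(0,\frac12]$ almost every trajectory of
\eqref{eq:esc}--\eqref{eq:rate} has average cost
\[
    \bar J\le J^*+C\mu\log(1/\mu).
\]
For each $\Delta>0$, the upper limit of the fraction of time with
$J\ge J^*+\Delta$ is at most $C\mu^{-n}e^{-\Delta/(8\mu)}$.
\item Let $J_d>J^*$, and replace \eqref{eq:rate} by
$\Omega=\omega\max\{J-J_d,0\}$. Then every trajectory starting in $\cS$ stays in
$\cS$, and almost every one converges to a point $\theta_\infty\in\cS$ with
$J(\theta_\infty)\le J_d$.
\end{enumerate}
\end{cor}

The series \eqref{eq:w} has infinitely many scales. A single scale gives a
locally Lipschitz feedback and a practical version of the result, still on an
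infinite horizon.

\begin{thm}[Practical Ergodicity]
\label{thm:practical}
Let Assumptions~\ref{asmp:cost} and~\ref{asmp:set} hold, fix $a,\omega,\mu>0$,
and replace $w$ in \eqref{eq:esc}--\eqref{eq:rate} by
$w_\eps(x)=\eps\Lambda(x/\eps^8)$, $0<\eps\le\frac12$. Then
Theorem~\ref{thm:safety} holds with $C$ independent of $\eps$. For each
$\phi\in\mathcal{C}(\overline{\cS})$, the limit \eqref{eq:average} exists for
almost every $\theta(0)$. As a function of $\theta(0)$, it converges in
$L^2(\cS)$ to $\int\phi\,d\nu_\mu$ as $\eps\to0$.
\end{thm}

Theorems~\ref{thm:ergodic} and~\ref{thm:practical} and
Corollary~\ref{cor:global} are proved in Section~\ref{sec:ergodic}. The proofs
use only two properties of the waveform.

\begin{defn}
A waveform $w$ is \emph{admissible} if $|w|\le1$ and
$|w(x)-w(y)|\le8|x-y|^{1/8}$. It \emph{splits at scale} $\eps$ if
\[
    w(x)=w_0(x)+\eps\Lambda(x/\eps^8)+w_1(x),
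\]
where $|w_0|\le1-\eps$, $\operatorname{Lip}(w_0)\le\log^3(1/\eps)$, and
$|w_1|\le2\exp(-\eps^{-3})$.
\end{defn}

\begin{lem}
\label{lem:wave}
The waveform \eqref{eq:w} is admissible and splits at every scale $\eps_k$,
$k\ge2$. The waveform $w_\eps$ is admissible and splits at scale $\eps$.
\end{lem}

Lemma~\ref{lem:wave} is proved in the Appendix.

\section{Strict Safety Analysis}
\label{sec:safety}
This section proves Theorem~\ref{thm:safety} for any admissible waveform, with
constants that do not depend on the waveform. The steps are: 1) use the phase as
time; 2) show that the two halves of a dither period nearly cancel in $\log h$;
and 3) return to the original time. The letters $C$ and $c$ denote positive
constants that may change from line to line.

\subsection{The System in Phase Time}
Put $g=ah$. Altering $g$ outside a neighborhood of $\overline{\cS}$, we may take
it to have compact support. Let $\Phi_j^u$ be the time-$u$ flow of $g\,e_j$,
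where $e_j$ is a coordinate vector. Points of $\partial\cS$ are equilibria, so
$\Phi_j^u$ maps $\cS$ onto itself. For $|u|\le1$, it is uniformly Lipschitz in
$(u,\theta)$.

If $\Omega$ is continuous and positive on $\cS$, then $\tau$ increases strictly
along any solution in $\cS$. Hence $\theta(t)=\vartheta(\tau(t))$, where
\begin{equation}
\label{eq:phase}
    \frac{d\vartheta_i}{d\tau}=g(\vartheta)\,w(\vartheta_{i-1})\,s_i(\tau),
    \qquad t=\int_0^\tau\frac{d\tau'}{\Omega(\vartheta(\tau'))}.
\end{equation}
During the $j$th slot $[j-1,j]$, only $\vartheta_j$ moves. Since $n\ge2$, the
factor $w(\vartheta_{j-1})$ is constant in that slot, and what remains is a
Lipschitz scalar equation. Therefore $\vartheta$ is unique, exists for all
$\tau\ge0$, and stays in $\cS$. The slot acts as the homeomorphism
\begin{equation}
    T_j(\theta)=\Phi_j^{\sigma_jw(\theta_{j-1})}(\theta),
\end{equation}
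where $\sigma_j\in\{-1,1\}$ and $\sigma_{j+n}=-\sigma_j$. The period map is
$T=T_{2n}\circ\dots\circ T_1$. We use nothing else about the signs. After a
cyclic relabeling, every estimate for $T$ thus applies to a period that starts
at any other slot.

\subsection{Safety over One Dither Period}
\begin{lem}
\label{lem:period}
Let $\theta^0\in\cS$, $G=g(\theta^0)$, and
$\theta^j=\Phi_j^{\sigma_ju_j}(\theta^{j-1})$ with $|u_j|\le1$ for
$j=1,\dots,2n$. Along these flow arcs, $G/C\le g\le CG$ and the distance from
$\theta^0$ is at most $CG$. Moreover,
\begin{equation}
\label{eq:period}
    \log\frac{g(\theta^{2n})}{G}
    =\sum_{j=1}^n\sigma_j(u_j-u_{j+n})\,\partial_jg(\theta^0)+\cO(G).
\end{equation}
\end{lem}

\emph{Proof:} We have
$\frac{d}{du}\log g(\Phi_j^u\theta)=\partial_jg(\Phi_j^u\theta)$, which is
bounded. This gives the bounds on $g$ and hence on the distance traveled. Since
$\nabla g$ is Lipschitz, $\partial_jg=\partial_jg(\theta^0)+\cO(G)$ on the arcs.
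Integrating and pairing slot $j$ with slot $j+n$ gives \eqref{eq:period}. \done

For the map $T$, the numbers $u_j$ and $u_{j+n}$ are values of $w$ at points at
most $CG$ apart. By admissibility, \eqref{eq:period} is $\cO(G^{1/8})$.
Exponentiating yields
\begin{equation}
\label{eq:drift}
    \big|g(T\theta)^{-1/8}-g(\theta)^{-1/8}\big|\le C,
    \qquad\forall\theta\in\cS .
\end{equation}

\subsection{Safety in the Original Time}
Let $z=h(\theta(0))^{-1/8}+\tau$. Lemma~\ref{lem:period} and \eqref{eq:drift}
give $h(\vartheta(\tau))^{-1/8}\le Cz$. Since $J$ is bounded, the rate
\eqref{eq:rate} satisfies $\dot z=\Omega\le Cz$. Hence the phase cannot escape
in finite time, and
\[
    h(\theta(t))^{-1/8}\le Ce^{Ct}\,h(\theta(0))^{-1/8}.
\]
This proves Theorem~\ref{thm:safety}. \done

\section{Ergodicity Analysis}
\label{sec:ergodic}
We first express time averages through $T$-invariant functions. We then replace
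one scale of the waveform by independent noise, estimate the resulting
randomized system, and transfer the estimate to $T$. The randomized system is
used only in the proof.

\subsection{The Invariant Measure and Time Averages}
\label{sec:measure}
Let $dm=d\theta/g$ on $\cS$. On each maximal segment of $\cS$ parallel to $e_j$,
the flow $\Phi_j^u$ preserves $d\theta_j/g$, and $w(\theta_{j-1})$ is constant.
By Fubini's theorem, each $T_j$ preserves $m$, and so does each map
$\vartheta(0)\mapsto\vartheta(\tau)$. Assumption~\ref{asmp:set} gives
$\operatorname{vol}\{\theta\in\cS\mid g\le r\}\le Cr$. Summing over dyadic
layers,
\begin{equation}
\label{eq:volume}
    m\{g\ge r\}\le C\log(1/r),\qquad\int g^{1/8}dm<\infty
\end{equation}
for $0<r\le\frac12$.

The measure $m$ is infinite, but $T$ is conservative. Indeed, if the images
$T^kW$ of a set $W$ are pairwise disjoint, then
$\int_W\sum_{k\ge0}g^{1/8}\circ T^k\,dm\le\int g^{1/8}dm<\infty$. By
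\eqref{eq:drift}, the integrand is infinite everywhere, so $m(W)=0$.

We can therefore use Hopf's ratio ergodic theorem \cite[Sec.~2.2]{aaronson}. It
states that if $T$ is conservative and preserves a $\sigma$-finite measure $m$,
and if $y,q\in L^1(m)$ with $q>0$, then almost everywhere
$\sum_kq\circ T^k=\infty$ and
\[
    \frac{\sum_{l<k}y\circ T^l}{\sum_{l<k}q\circ T^l}\to r .
\]
The limit $r$ is the $T$-invariant function that satisfies
$\int frq\,dm=\int fy\,dm$ for all bounded $T$-invariant $f$.

Let $\Omega$ be as in the general part of Theorem~\ref{thm:ergodic}. By
\eqref{eq:volume}, this includes \eqref{eq:rate}. For
$\phi\in\mathcal{C}(\overline{\cS})$, define
\[
    \phi^\sharp(\theta)=\int_0^{2n}
    \frac{\phi(\vartheta(\tau))}{\Omega(\vartheta(\tau))}\,d\tau,
    \qquad\vartheta(0)=\theta,
\]
and let $q=1^\sharp$. Invariance of $m$ gives
\begin{equation}
\label{eq:sharp}
    \int\phi^\sharp dm=2n\int\frac{\phi}{\Omega}\,dm .
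\end{equation}
The $k$th period ends at time $t_k=\sum_{l<k}q\circ T^l$, and the integral of
$\phi$ up to that time is $\sum_{l<k}\phi^\sharp\circ T^l$. Hopf's theorem gives
$t_k\to\infty$ and, with $y=q\circ T$, also $t_{k+1}/t_k\to1$ almost everywhere.
With $y=\phi^\sharp$, it then shows that the limit $\bar\phi$ in
\eqref{eq:average} exists almost everywhere, is $T$-invariant, and satisfies
\begin{equation}
\label{eq:hopf}
    \int f\bar\phi\,q\,dm=\int f\phi^\sharp dm
\end{equation}
for all bounded $T$-invariant $f$. This holds for every admissible waveform.

\subsection{The Randomized System}
Let $w$ be admissible and split at a small scale $\eps$. Set
\begin{equation}
\begin{gathered}
    \ell=\log(1/\eps),\qquad L=\ell^3,\\
    \delta=\eps^8,\qquad N=\lceil\eps^{-2}\ell^{3/2}\rceil .
\end{gathered}
\end{equation}
Fix $\varphi\in\mathcal{C}_c^\infty(\cS)$ and a compact neighborhood
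$K\subset\cS$ of its support, and let $\psi=g\,\partial_1\varphi$. Through
Section~\ref{sec:invariant}, all constants and the required smallness of $\eps$
depend only on $g$, $\cS$, $\varphi$, and $K$.

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[-1,1]$. The randomized
system is the Markov chain $\Theta^j=F_j(\Theta^{j-1},\xi_j)$, where
\begin{equation}
    F_j(\theta,\xi)=\Phi_j^{\sigma_j(w_0(\theta_{j-1})+\eps\xi)}(\theta).
\end{equation}
Write $P_j\phi=\E\,\phi(F_j(\cdot,\xi_j))$ and $P=P_1\cdots P_{2n}$. Each
$F_j(\cdot,\xi)$ preserves $m$, so these operators are contractions on $L^2(m)$.
Inner products and norms of functions refer to this space.

\begin{lem}[Small Variance]
\label{lem:variance}
We have
\[
    V:=\sum_{k,l=0}^{N-1}\langle\psi,P^{|k-l|}\psi\rangle\le CN\eps^{-2}.
\]
\end{lem}

\emph{Proof:} By Stone's theorem, $\phi\circ\Phi_1^u=e^{\mathrm{i}uD}\phi$ for a
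self-adjoint operator $D$, and $\psi=\mathrm{i}D\varphi$. Since $\Phi_1^u$
leaves $\theta_n$ unchanged, we can factor $P=QR$, where $R$ is a contraction
and
\[
    Q=\E\,e^{\mathrm{i}\eps\xi_1D}=\frac{\sin(\eps D)}{\eps D}.
\]
For real $s\ne0$ we have $\sin^2s\le C(1-s^{-2}\sin^2s)$. By the spectral
theorem and $\Vert Ry\Vert\le\Vert y\Vert$,
\begin{align}
    |\langle\psi,Py\rangle|
    &=\eps^{-1}|\langle\varphi,\sin(\eps D)Ry\rangle|\notag\\
    &\le C\eps^{-1}\big(\Vert y\Vert^2-\Vert Py\Vert^2\big)^{1/2}
    \label{eq:energy}
\end{align}
for all $y\in L^2(m)$. Let $y_0=0$ and $y_{k+1}=\psi+Py_k$, and define
\[
    b_k=\Vert\psi\Vert^2+2\langle\psi,Py_k\rangle,\qquad
    d_k=\Vert y_k\Vert^2-\Vert Py_k\Vert^2 .
\]
Then $V=\sum_{k<N}b_k$ and $\Vert y_{k+1}\Vert^2-\Vert y_k\Vert^2=b_k-d_k$.
Summing the latter identity gives $0\le\sum_{k<N}d_k\le V$. By
\eqref{eq:energy} and the Cauchy--Schwarz inequality,
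$V\le N\Vert\psi\Vert^2+C\eps^{-1}\sqrt{NV}$, which implies the claim. \done

\begin{lem}[Rare Deep Excursions]
\label{lem:deep}
If $\Theta^0\in K$, the probability that $g(\Theta^j)\le2\eps^4$ for some
$j\le2nN$ is at most $2e^{-c\s\sqrt\ell}$.
\end{lem}

\emph{Proof:} Let $G_k=g(\Theta^{2nk})$. Since $w_0$ is $L$-Lipschitz,
Lemma~\ref{lem:period} gives
\begin{gather*}
    \log G_{k+1}-\log G_k=Z_k+\cO(LG_k),\\
    Z_k=\eps\sum_{j=2nk+1}^{2nk+2n}\sigma_j\xi_j\,\partial_jg(\Theta^{2nk}).
\end{gather*}
The $Z_k$ are martingale differences with $|Z_k|\le C\eps$.

On the event in question, $G_{k_2}\le C\eps^4$ for some $k_2\le N$, whereas
$G_0>\eps^3$. Let $k_1-1$ be the last index before $k_2$ with $G_k>\eps^3$. Then
$G_{k_1}\ge\eps^3/C$, and $G_k\le\eps^3$ for $k_1\le k\le k_2$. Consequently,
\[
    \Big|\sum_{k_1\le k<k_2}Z_k\Big|\ge\ell-C-CNL\eps^3\ge\ell/2 .
\]
Some partial sum $\sum_{k<k'}Z_k$ with $k'\le N$ therefore has absolute value at
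least $\ell/4$. By the maximal Azuma--Hoeffding inequality \cite{hoeffding},
this has probability at most $2\exp(-c\ell^2/(N\eps^2))$, which is the stated
bound. \done

\subsection{Comparison with the Deterministic System}
\begin{lem}
\label{lem:compare}
For $0\le k\le N$,
\[
    \big|\langle\psi,\psi\circ T^k\rangle-\langle\psi,P^k\psi\rangle\big|
    \le Ce^{-c\sqrt\ell}.
\]
\end{lem}

\emph{Proof:} Let $M=2nk$. We proceed in five steps.

\paragraph{Removal of the finer scales}
Deleting $w_1$ from the waveform gives the maps
\[
    \tilde T_j(\theta)=F_j\big(\theta,\Lambda(\theta_{j-1}/\delta)\big).
\]
They are $C\eps^{-7}$-Lipschitz and differ from $T_j$ by at most
$C\exp(-\eps^{-3})$. After $M$ slots, orbits of the two systems with the same
starting point differ by at most $(C\eps^{-7})^M\exp(-\eps^{-3})$. This is less
than $\eps$, because $M\ell=\cO(\eps^{-2}\ell^{5/2})$. Since $\psi$ is
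Lipschitz, it suffices to treat the maps $\tilde T_j$.

\paragraph{Evolution of short curves}
A \emph{cell} is an interval $[l\delta,(l+1)\delta]$ with $l\in\mathbb{Z}$. A
\emph{$j$-curve} is a map $\chi$ from a cell into $\cS$ such that $\chi_j(x)=x$
and every coordinate of $\chi$ is $1$-Lipschitz. We identify it with the law of
$\chi(x)$ for $x$ uniform on the cell. We write $\chi[v]$ for the mean of a
function $v$ under this law, and $\chi^\circ$ for the image of the midpoint of
the cell.

We claim the following. If $\chi$ is a $(j-1)$-curve with
$g(\chi^\circ)\ge\eps^4$, then its image under $\tilde T_j$ is a nonnegative
combination of $j$-curves plus a nonnegative remainder of mass at most
$CL\eps^3$.

To see this, let $y(x)$ be the $j$th coordinate of $\tilde T_j(\chi(x))$. The
other coordinates are unchanged. As $\Lambda(x/\delta)$ is affine on the cell,
the chain rule gives
\begin{equation}
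\label{eq:stretch}
    y'(x)=\pm2\eps^{-7}g\big(\tilde T_j(\chi(x))\big)+\cO(L)
\end{equation}
almost everywhere, with a fixed sign. By Lemma~\ref{lem:period}, the value of
$g$ in \eqref{eq:stretch} is at least $c\eps^4$. Hence $y$ is monotone and
$|y'|\ge c\eps^{-3}\ge1$. Over each full cell in the range of $y$, the image is
therefore the graph of a $j$-curve. There are at most two incomplete cells, and
they carry mass at most $C\eps^3$.

On a full cell, $g$ varies by at most $C\delta$, which is a relative variation
of $\cO(\eps^4)$. By \eqref{eq:stretch}, the image density $1/(\delta|y'|)$ is
constant there up to a factor $1+\cO(L\eps^3)$. We keep its essential infimum
and assign the excess to the remainder. This proves the claim.

\paragraph{Smoothing by the randomized system}
Let $\kappa=\min\{1,\max\{0,\eps^{-4}g-1\}\}$. This cutoff vanishes for
$g\le\eps^4$, equals one for $g\ge2\eps^4$, and is $C\eps^{-4}$-Lipschitz. For
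$\phi=\psi$ or $\phi=1$, define
\[
    v_M=\phi,\qquad v_{j-1}=\kappa\,P_jv_j .
\]
These functions are uniformly bounded. We claim that
\begin{equation}
\label{eq:smooth}
    |v_j(\theta)-v_j(\theta')|\le CL\eps^{-5}d
\end{equation}
whenever $\theta,\theta'\in\cS$ and $d=\Vert\theta-\theta'\Vert\le\eps^5$.

This is clear if $j=M$, or if $g\le\eps^4$ at both points. Otherwise, the chains
started from both points satisfy $g\ge c\eps^4$ during the next $n$ slots. In
one such slot, the new value of the moving coordinate has density
$1/(2\eps g)\le C\eps^{-5}$, with $g$ evaluated at the new point. It ranges over
an interval whose endpoints are $CL$-Lipschitz in the old point. For old points
at distance at most $d$, the two densities have ratio $1+\cO(d\eps^{-4})$ where
the intervals overlap. The two laws thus differ by at most $CL\eps^{-5}d$ in
total variation.

We may therefore couple the chains so that the moving coordinates agree, except
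on an event of that probability. A successful coupling does not increase the
distance, and after $n$ successes the chains coincide. Until then, their factors
$\kappa$ differ by at most $C\eps^{-4}d$. If slot $M$ ends first, their values
of $\phi$ differ by at most $Cd$. This proves \eqref{eq:smooth}.

\paragraph{Comparison along the horizon}
Let $\gamma_0$ be a $0$-curve contained in $K$. Given a nonnegative combination
$\gamma_{j-1}$ of $(j-1)$-curves, multiply the weight of each curve $\chi$ by
$\kappa(\chi^\circ)$, apply $\tilde T_j$, and discard the remainder from step
b). Call the result $\gamma_j$. By construction, $\gamma_M\le\gamma'$, where
$\gamma'$ is the exact image of $\gamma_0$ under
$\tilde T_M\circ\dots\circ\tilde T_1$.

On a $(j-1)$-curve $\chi$, the quantity $\Lambda(x/\delta)$ is exactly uniform
on $[-1,1]$. Also,
$\Vert F_j(\chi(x),\xi)-F_j(\chi^\circ,\xi)\Vert\le CL\delta\le\eps^5$. Two
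applications of \eqref{eq:smooth} give
\begin{align*}
    \kappa(\chi^\circ)\,\chi[v_j\circ\tilde T_j]
    &=v_{j-1}(\chi^\circ)+\cO(L^2\eps^3)\\
    &=\chi[v_{j-1}]+\cO(L^2\eps^3).
\end{align*}
Accounting for the discarded remainders and summing over the curves and the
slots, we obtain
\begin{equation}
\label{eq:telescope}
    |\gamma_M[\phi]-\gamma_0[v_0]|\le CNL^2\eps^3\le C\ell^8\eps .
\end{equation}
On $K$ we have $v_0=\E[\phi(\Theta^M)\prod_{j<M}\kappa(\Theta^j)]
=P^k\phi+\cO(e^{-c\sqrt\ell})$, by Lemma~\ref{lem:deep}. Taking $\phi=1$ in
\eqref{eq:telescope} shows that $\gamma'-\gamma_M$ has mass
$\cO(e^{-c\sqrt\ell})$. Taking $\phi=\psi$ then gives
\begin{equation}
\label{eq:segment}
    |\gamma'[\psi]-\gamma_0[P^k\psi]|\le Ce^{-c\sqrt\ell}.
\end{equation}

\paragraph{Integration over initial conditions}
Note that $\psi\,dm=\partial_1\varphi\,d\theta$. Decompose Lebesgue measure into
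segments parallel to $e_n$, each lying over one cell. The segments that meet the
support of $\varphi$ are $0$-curves in $K$, and $\partial_1\varphi$ varies by
$\cO(\delta)$ on each of them. Integrating \eqref{eq:segment} over these
segments proves the lemma. \done

\subsection{Characterization of Invariant Functions}
\label{sec:invariant}
\begin{prop}
\label{prop:key}
Let $w$ be admissible and split at a sufficiently small scale $\eps$. If $f$ is
measurable, $|f|\le1$, and $f\circ T=f$ almost everywhere, then
\begin{equation}
\label{eq:key}
    \Big|\int_{\cS}f\,\partial_1\varphi\,d\theta\Big|\le C\ell^{-1/4}.
\end{equation}
\end{prop}

\emph{Proof:} Let $A=N^{-1}\sum_{k<N}\psi\circ T^k$. By invariance, the integral
in \eqref{eq:key} equals $\int fA\,dm$. By \eqref{eq:drift}, $A$ vanishes
outside $\{g\ge cN^{-8}\}$, and by \eqref{eq:volume} this set has $m$-measure at
most $C\ell$. Lemmas~\ref{lem:variance} and~\ref{lem:compare} give
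\begin{align*}
    \Vert A\Vert^2
    &=\frac1{N^2}\sum_{k,l=0}^{N-1}\langle\psi,\psi\circ T^{|k-l|}\rangle\\
    &\le\frac{C}{N\eps^2}+Ce^{-c\sqrt\ell}\le C\ell^{-3/2}.
\end{align*}
The Cauchy--Schwarz inequality now yields
$|\int fA\,dm|^2\le C\ell\cdot\ell^{-3/2}$. \done

This explains the choice of $N$. Overcoming the mass of the boundary layer
requires $N\eps^2\gg\ell$, while avoiding deep excursions requires
$N\eps^2\ll\ell^2$.

To reach the other coordinates, set $f_0=f$ and $f_j=f_{j-1}\circ T_j^{-1}$.
Then $f_{j-1}$ is invariant under the period map that starts at slot $j$.
Proposition~\ref{prop:key}, applied to that map, gives
\begin{equation}
\label{eq:keyj}
    \Big|\int_{\cS}f_{j-1}\,\partial_j\varphi\,d\theta\Big|\le C\ell^{-1/4},
    \qquad j=1,\dots,n .
\end{equation}

\subsection{Convergence Analysis}
\paragraph{Proof of Theorem~\ref{thm:ergodic}}
Let $f$ be bounded and $T$-invariant. The waveform \eqref{eq:w} splits at
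arbitrarily small scales, and the left side of \eqref{eq:keyj} does not depend
on the scale. Hence $\partial_jf_{j-1}=0$ on $\cS$ in the sense of
distributions. It follows that $f_{j-1}$ is essentially constant on almost every
maximal segment of $\cS$ parallel to $e_j$. The map $T_j$ sends each such
segment diffeomorphically onto itself, so $f_j=f_{j-1}$ almost everywhere.
Therefore all the $f_j$ equal $f$, and $\nabla f=0$. Since $\cS$ is connected,
$f$ is constant.

In particular, $\bar\phi$ is constant. By \eqref{eq:sharp} and \eqref{eq:hopf},
\[
    \bar\phi=\frac{\int_{\cS}\phi\,(h\Omega)^{-1}d\theta}
                  {\int_{\cS}(h\Omega)^{-1}d\theta}.
\]
Applying this to a countable dense subset of $\mathcal{C}(\overline{\cS})$ gives
equidistribution outside a single null set. The limit measure is positive on
every ball in $\cS$, so these trajectories are dense. \done

\paragraph{Proof of Corollary~\ref{cor:global}}
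Let $\theta^*\in\overline{\cS}$ be a global minimizer. Since the boundary is
regular, the part of $\cS$ within distance $\mu$ of $\theta^*$ has volume at
least $c\mu^n$. On that part, $J-J^*\le C\mu$. Therefore
\[
    \int_{\cS}e^{-(J-J^*)/(8\mu)}h^{-7/8}d\theta\ge c\mu^n .
\]
As $h^{-7/8}$ is integrable, it follows that
\[
    \nu_\mu\{J\ge J^*+\Delta\}\le C\mu^{-n}e^{-\Delta/(8\mu)}.
\]
This set is closed, so equidistribution gives the stated bound on the fraction
of time. The choice $\Delta=8(n+1)\mu\log(1/\mu)$ gives
$\bar J\le J^*+\Delta+C\mu$, which proves part 1).

In part 2), $\Omega$ is bounded and Lipschitz in $\theta$, and
$\Vert\dot\theta\Vert\le C\Omega$. Hence $|\dot\Omega|\le C\Omega$ along
solutions. If $J(\theta(0))\le J_d$, the solution is constant. Otherwise,
$\Omega$ stays positive and $\theta(t)=\vartheta(\tau(t))\in\cS$ for all $t$.
The path $\vartheta$ in \eqref{eq:phase} does not depend on $\Omega$, so it is
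dense for almost every $\theta(0)$. There is then a first phase $\tau^*$ at
which $J(\vartheta(\tau^*))=J_d$. Since $\Omega(\vartheta(\cdot))$ is positive
on $[0,\tau^*)$, the phase increases to $\tau^*$, and
$\theta(t)\to\vartheta(\tau^*)\in\cS$. \done

\paragraph{Proof of Theorem~\ref{thm:practical}}
Safety and existence of the averages were established in
Sections~\ref{sec:safety} and~\ref{sec:measure}. Subtracting a constant and
rescaling, we may assume $\int\phi\,d\nu_\mu=0$ and $|\phi|\le1$. Let
$\bar\phi_\eps$ be the time average for the waveform $w_\eps$. Take any sequence
$\eps\to0$ along which $\bar\phi_\eps$ converges weakly-$*$ in $L^\infty(\cS)$,
and call the limit $f_*$.

By \eqref{eq:keyj} and invariance of $m$,
\[
    \int\bar\phi_\eps\cdot
    \big[(g\,\partial_j\varphi)\circ T_{j-1}\circ\dots\circ T_1\big]\,dm\to0 .
\]
The maps $T_j$ tend uniformly to the identity, and the functions in brackets are
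supported in a fixed compact subset of $\cS$. Hence
$\int f_*\,\partial_j\varphi\,d\theta=0$ for all $j$ and $\varphi$, so $f_*$ is
constant.

By Lemma~\ref{lem:period}, $|\phi^\sharp|\le Cg^{1/8}$ and $q\ge cg^{1/8}$,
uniformly in $\eps$. Dominated convergence gives $\phi^\sharp\to2n\phi/\Omega$
in $L^1(m)$. Using \eqref{eq:hopf} with $f=\bar\phi_\eps$, we find
\begin{align*}
    c\int_{\cS}\bar\phi_\eps^{\,2}\,d\theta
    &\le\int\bar\phi_\eps^{\,2}q\,dm=\int\bar\phi_\eps\phi^\sharp dm\\
    &\to2nf_*\int\frac{\phi}{\Omega}\,dm=0 .
\end{align*}
Every sequence $\eps\to0$ has a subsequence of the kind considered, so the
theorem follows. \done

\section{Examples and Limitations}
\label{sec:examples}
The examples in this section are analytical. No simulations are reported.

\subsection{2D Case Comparison}
Consider $J(\theta)=\Vert\theta\Vert^2$ and the elliptical obstacle
\[
    h(\theta)=(\theta_1-2)^2+\theta_2^2/9-1 ,
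\]
which satisfy the assumptions of \cite{wang}. On the ray $\theta_2=0$,
$\theta_1>3$, we have $h=(\theta_1-1)(\theta_1-3)$. There $\partial_1^2\hat J>0$,
and $\hat J$ tends to infinity at both ends. At its minimizer on the ray,
$\mu/h=\theta_1/(\theta_1-2)<3$, so
\[
    \partial_2^2\hat J=2-\frac{2\mu}{9h}>0 .
\]
By symmetry, $\partial_2\hat J$ and $\partial_1\partial_2\hat J$ vanish on the
ray. For \emph{every} $\mu>0$, the gradient flow of $\hat J$, which the ESC of
\cite{wang} approximates, thus has an exponentially stable equilibrium behind
the obstacle.

With the constraint $(100-\Vert\theta\Vert^2)h$, Corollary~\ref{cor:global}
applies. For any $r>0$, the choice $J_d=r^2$ brings almost every trajectory
safely to rest within distance $r$ of the source. The same holds in any smooth
bounded connected maze containing the source, however narrow its corridors.

\subsection{Coverage of an Unknown Domain}
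Take $\Omega=\omega/h$ in Theorem~\ref{thm:ergodic}. The controller becomes
\[
    \dot\theta_i=a\omega\,w(\theta_{i-1})s_i(\tau),\qquad
    \dot\tau=\omega/h(\theta).
\]
Its speed is bounded, and the environment affects only the dither rate. Almost
every trajectory stays in $\cS$ forever and equidistributes with respect to
normalized volume. Exact uniform coverage therefore needs neither a map of the
domain nor a record of the places visited.

\subsection{Limitations}
\label{sec:limits}
Some restrictions in the results cannot be removed. Without information such as
$J_d$, a deterministic seeker must have a dense path in order to approach the
minimum of every Lipschitz cost. Otherwise, the cost could be lowered inside an
unvisited ball without changing any measurement; compare \cite{stephens}. This
rules out both convergence to a point and a time-independent safety margin. The
exceptional null set in Theorem~\ref{thm:ergodic} is also real. If $\cS$ is a
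planar disk, then $T$ is an orientation-preserving homeomorphism with recurrent
points. By Brouwer's theorem on plane homeomorphisms \cite{franks}, it has a
fixed point, which gives a periodic trajectory.

Other restrictions belong to this construction. The cost shapes the time spent
along the path, but not the path itself, and the range of dither rates grows
exponentially in $1/\mu$. The theorems give no bound on the transient, and
\eqref{eq:key} improves only logarithmically with the scale. Measurement noise,
finite precision, and plant dynamics are not treated. We do not know whether a
Lipschitz or smooth feedback of this kind can be exactly ergodic in every safe
set.

\section{Conclusion}
This paper gives a single deterministic ESC that is strictly safe and ergodic in
every smooth bounded connected safe set of dimension at least two. Safety comes
from scaling a zero-mean dither by the measured constraint. Exploration comes
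from a fixed rough dependence of the dither amplitude on the parameter. The LBF,
acting through the dither rate, makes the invariant measure finite, and a small
barrier weight concentrates that measure on the global constrained minimizers.
For exactly measured static maps and almost every initial condition, safe global
optimization to any prescribed accuracy in time average thus requires no
convexity, no randomization, and no memory beyond the parameter and the dither
phase.

\appendices
\section{Proof of Lemma~\ref{lem:wave}}
We have $\eps_2=e^{-8}$ and $\eps_{k+1}\le\eps_k/2$, so $\sum_k\eps_k<1$. Let
$r=|x-y|^{1/8}$. Since $|\Lambda|\le1$ and $\Lambda$ is $2$-Lipschitz,
\[
    |w(x)-w(y)|\le\sum_{\eps_k\le r}2\eps_k
    +\sum_{\eps_k>r}2r\Big(\frac{r}{\eps_k}\Big)^7\le8r .
\]
Thus $w$ is admissible. For $k\ge2$, let $w_0$ and $w_1$ be the sums of the
terms before and after the $k$th. Then $|w_0|\le1-\eps_k$ and
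$|w_1|\le2\eps_{k+1}=2\exp(-\eps_k^{-3})$. Finally,
\[
    \operatorname{Lip}(w_0)\le4\eps_{k-1}^{-7}\le\eps_{k-1}^{-9}
    =\log^3(1/\eps_k).
\]
For $w_\eps$, the same H\"older estimate applies with a single term, and we take
$w_0=w_1=0$. \done

\end{document}
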